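# Uncorrelating Quaternion Random Vectors Up to a Factor of Two

Claude

*Autonomous unpublished manuscript*

***Abstract*—Complex random vectors admit a strong uncorrelating transform, whereas quaternion vectors in general do not. This paper measures the size of this failure for a vector with $n$ quaternion entries. First, its second-order statistics (SOS) are always those of a mixture of $2n$ uncorrelated sources. Almost every vector needs at least $2n-2$ sources, and for $n\ge3$ with $n\not\equiv2\pmod4$, an open set of vectors needs all $2n$. Second, for a nonsingular augmented covariance matrix, we construct a square transform whose residual mutual information is at most half of the $\mathbb Q$-improperness plus $n\ln(4\Gamma)$, where $\Gamma$ depends only on one whitened complementary covariance matrix. For a fixed singular vector with nonsingular covariance matrix, observed in vanishing proper white noise, one half holds up to a bounded term. In neither result can one half be replaced by a smaller constant valid for all $n$. Third, if the covariance matrix is nonsingular, $\lceil n/2\rceil$ uncorrelated outputs can always be extracted. For almost every vector this number is optimal, and one output fewer is available in closed form.**

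***Index Terms*—Approximate joint diagonalization, improperness, independent component analysis (ICA), quaternions, strong uncorrelating transform.**

## I. Introduction

The second-order theory of complex random vectors rests on the strong uncorrelating transform (SUT), which diagonalizes the covariance and complementary covariance matrices at once [2], [3]. It shows that a complex Gaussian vector with $n$ entries is a mixture of $n$ independent sources.

A quaternion vector has three complementary covariance matrices. Vía, Palomar, Vielva, and Santamaría [1] characterized the identifiability of quaternion ICA from these matrices and proposed a maximum-likelihood (ML) algorithm. They also observed that there is no quaternion SUT [1, Remark 2], and therefore restricted their attention to vectors that follow the ICA model.

This paper asks what remains of the SUT for all the other vectors. One can give up exactness in three ways: by allowing more sources, by tolerating residual dependence, or by keeping fewer outputs. We quantify each of them, and a factor of two appears every time.

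### A. Main Contributions of the Paper

Section III determines, within one, the largest number of sources that a vector can require, and determines it exactly for $n\not\equiv2\pmod4$. The upper bound $2n$ follows directly from the complex SUT. The main work is the converse: sources with four real components can be no more economical than complex ones.

Section IV bounds the optimal value of the ML-ICA cost of [1] without assuming the ICA model. For strongly improper vectors, under either of two hypotheses, a square transform leaves at most about one half of the improperness as dependence among its outputs. One example, whose complementary covariances are spin matrices, drives the converse results of Sections III and IV.

Section V finds the number of outputs that can be made exactly uncorrelated.

### B. Relationship With Previous Works

The improperness measures are those of [4]. The closest results are the unitary diagonalization of one complementary covariance matrix [5] and the quaternion uncorrelating transform (QUT) built on it [6]. The QUT diagonalizes two of the four matrices, and [6] also proposes an approximate transform for all four. We know of no earlier worst-case bounds of the kind proved here. On our example, the QUT leaves twice the optimal dependence to leading order.

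Several tools are borrowed. Real subspaces of $\mathbb H^n$, including those in our example, were classified by Dlab and Ringel [7], although we do not use the classification. The deletion rule in Algorithm 1 comes from subset selection [8]. Characteristic classes were used in [9] to produce zero patterns in matrices. The closed form in Section V adapts the classical construction of linear spaces on two quadrics [10].

### C. Notation

We write $e_0,\dots,e_3$ for the units $1,i,j,k$, and $\mathbb C=\mathbb R+\mathbb Ri$. The space $\mathbb H^n$ is identified with $\mathbb R^{4n}$, with inner product $\langle\mathbf u,\mathbf v\rangle=\Re(\mathbf u^{\rm H}\mathbf v)$. A *line* is a set $\mathbf u\mathbb H$ with $\mathbf u\ne\mathbf 0$. Right multiplication by $\nu$ is denoted by $\mathbf Q_\nu$.

The symbols $\det$, $\operatorname{Tr}$, and $(\cdot)^{\rm T}$ refer to real operators. For a positive semidefinite quaternion matrix, $|\mathbf M|=(\det\mathbf M)^{1/4}$ is the product of its $n$ eigenvalues. Spectral facts on quaternion matrices can be found in [11].

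## II. Preliminaries

### A. Second-Order Statistics

For a zero-mean vector $\mathbf x\in\mathbb H^n$, let $\mathbf K_\alpha=E\,\mathbf xe_\alpha\mathbf x^{\rm H}$. The matrix $\mathbf K_0$ is the covariance matrix. The other three are skew-Hermitian, and they are the complementary covariance matrices of [1] multiplied on the right by $e_\alpha$.

Let $\boldsymbol\Sigma$ be four times the real covariance matrix of $\mathbf x$. It has the same eigenvalues as the augmented covariance matrix. Since $4\Re(q)=\sum_\alpha e_\alpha qe_\alpha^*$,

$$\boldsymbol\Sigma\mathbf u=\sum_{\alpha=0}^3\mathbf K_\alpha\mathbf u\,e_\alpha^*.\tag{1}$$

This is a linear bijection between the two descriptions of the SOS, each of dimension $8n^2+2n$. "Almost every" refers to Lebesgue measure on $\boldsymbol\Sigma$.

Quaternion variables are called *uncorrelated* if all the real components of different variables are uncorrelated, i.e., if their four matrices $\mathbf K_\alpha$ are diagonal. For jointly Gaussian variables, this is independence.

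### B. Improperness and the ML-ICA Cost

Let $\boldsymbol\Sigma\succ0$ and $h(\mathbf x)=\frac12\ln\det\boldsymbol\Sigma$. For $y=\mathbf w^{\rm H}\mathbf x$, the quantity $h(y)$ is half the log-determinant of the $4\times4$ matrix $[\langle\mathbf we_\alpha,\boldsymbol\Sigma(\mathbf we_\beta)\rangle]$.

For an invertible $\mathbf W$ and $\mathbf y=\mathbf W^{\rm H}\mathbf x$, the ML-ICA cost [1, (58)] is the Gaussian mutual information

$$J(\mathbf W)=\sum_{k=1}^nh(y_k)-h(\mathbf x)-2\ln|\mathbf W\mathbf W^{\rm H}|.\tag{2}$$

Put $\mathbf H=\frac12(\boldsymbol\Sigma+\mathbf Q_i^{\rm T}\boldsymbol\Sigma\mathbf Q_i)$. The $\mathbb Q$- and $\mathbb C$-improperness measures [4] are

$$\mathcal P_{\mathbb Q}=2\ln|\mathbf K_0|-h(\mathbf x),\qquad \mathcal P_{\mathbb C}=\tfrac12\ln\frac{\det\mathbf H}{\det\boldsymbol\Sigma}.$$

Both measures, as well as $\inf_{\mathbf W}J$, are invariant under invertible quaternion linear maps.

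Suppose that $\mathbf x$ is white, $\mathbf K_0=\mathbf I$, and let $\kappa_1,\dots,\kappa_n<1$ be the singular values of $\mathbf K_1$. By (1), $\mathbf H\mathbf u=\mathbf u-\mathbf K_1\mathbf ui$. Thus $\mathbf Q_j^{\rm T}\mathbf H\mathbf Q_j=2\mathbf I-\mathbf H$, and $\mathbf H$ has the eigenvalues $1\pm\kappa_l$, each twice. In particular, $\mathcal P_{\mathbb C}\le\mathcal P_{\mathbb Q}$.

The complex SUT [2], [3], applied to $\mathbb H^n\cong\mathbb C^{2n}$, takes the following form.

*Lemma 1 (Complex SUT):* For $\boldsymbol\Sigma\succ0$, there are $\mathbf w_1,\dots,\mathbf w_{2n}\in\mathbb H^n$ such that the real matrix $\mathbf U$ with columns $\mathbf w_1,\mathbf w_1i,\dots,\mathbf w_{2n},\mathbf w_{2n}i$ satisfies

$$\mathbf U^{\rm T}\mathbf H\mathbf U=\mathbf I,\qquad\mathbf U^{\rm T}\boldsymbol\Sigma\mathbf U=\bigoplus_{k=1}^{2n}\operatorname{diag}(1+\rho_k,1-\rho_k).$$

*Proof:* The operator $\mathbf H$ commutes with $\mathbf Q_i$, and the symmetric operator $\mathbf H^{-1/2}\boldsymbol\Sigma\mathbf H^{-1/2}-\mathbf I$ anticommutes with it. The latter therefore has an orthonormal basis of eigenvectors $\mathbf v_k,\mathbf v_ki$ with eigenvalues $\pm\rho_k$. Take $\mathbf w_k=\mathbf H^{-1/2}\mathbf v_k$. ∎

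### C. The Spin Example

Let $n\ge2$. We recall some standard representation theory [12]. The unit quaternions have an irreducible unitary representation $\pi$ on $\mathbb H^n$, of spin $n-\frac12$. For a pure unit quaternion $\nu$, let $\mathbf L_\nu$ be the derivative of $\pi(e^{t\nu})$ at $t=0$, and write $\mathbf L_\alpha=\mathbf L_{e_\alpha}$. The singular values of $\mathbf L_\nu$ are $1,3,\dots,2n-1$, and $-\sum_{\alpha=1}^3\mathbf L_\alpha^2=(4n^2-1)\mathbf I$.

The action $\mathbf u\mapsto\pi(q)\mathbf uq^{-1}$ has generators $\mathbf T_\nu\mathbf u=\mathbf L_\nu\mathbf u-\mathbf u\nu$. By the Clebsch–Gordan formula, it splits $\mathbb H^n$ into two real irreducible subspaces:

- $V$, of spin $n$ and dimension $2n+1$;
- $N$, of spin $n-1$ and dimension $2n-1$.

The extreme weight space $P_\nu=\ker(\mathbf T_\nu^2+4n^2\mathbf I)$ is a real plane in $V$.

Define $\mathbf D\mathbf u=\sum_{\alpha=1}^3\mathbf L_\alpha\mathbf ue_\alpha$. The Casimir operator $-\sum_\alpha\mathbf T_{e_\alpha}^2=(4n^2+2)\mathbf I+2\mathbf D$ equals $4s(s+1)$ in spin $s$. Hence $\mathbf D=2n-1$ on $V$ and $\mathbf D=-(2n+1)$ on $N$. Our example is

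$$\boldsymbol\Sigma_\epsilon=\mathbf I+\frac{1-\epsilon}{2n+1}\mathbf D,\qquad0\le\epsilon\le1.\tag{3}$$

It is white, it has $\mathbf K_\alpha=-\frac{1-\epsilon}{2n+1}\mathbf L_\alpha$ for $\alpha\geq1$, and its eigenvalue on $N$ is $\epsilon$.

*Lemma 2:* Let $\ell$ be any line.

1. The compression of $\boldsymbol\Sigma_\epsilon$ to $\ell$ has at least three eigenvalues greater than or equal to $2/(2n+1)$. In particular, $\dim(N\cap\ell)\le1$.
2. Either $\dim(V\cap\ell)\le1$, or $V\cap\ell=P_\nu$ for some $\nu$.

*Proof:* Two orthonormal vectors in $\ell$ have the form $\mathbf u,\mathbf u\nu$, with $\nu$ a pure unit quaternion. Computing $\mathbf D$ in an orthonormal basis of pure quaternions that contains $\nu$ gives

$$\mathbf D\mathbf u+(\mathbf D(\mathbf u\nu))\nu^*=2\mathbf L_\nu\mathbf u\nu.\tag{4}$$

Since $\|\mathbf L_\nu\|=2n-1$, it follows that

$$\langle\mathbf u,\boldsymbol\Sigma_\epsilon\mathbf u\rangle+\langle\mathbf u\nu,\boldsymbol\Sigma_\epsilon(\mathbf u\nu)\rangle\ge\frac4{2n+1}.$$

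Applying this to the two lowest eigenvectors of the compression proves the first claim.

If $\mathbf u,\mathbf u\nu\in V$, then (4) gives $\mathbf L_\nu\mathbf u=-(2n-1)\mathbf u\nu$. Hence $\mathbf T_\nu\mathbf u=-2n\,\mathbf u\nu$ and $\mathbf T_\nu(\mathbf u\nu)=2n\,\mathbf u$, so these two vectors span $P_\nu$.

If $\dim(V\cap\ell)\ge3$, such a pair exists in $\ell$ for every $\nu$. Then every $\mathbf L_\nu$ preserves $\ell$, which contradicts irreducibility. ∎

## III. Number of Sources of a Quaternion Vector

*Definition 1 (Source Number):* The source number $\mu(\mathbf x)$ is the least $m$ such that $\mathbf x$ has the same SOS as $\mathbf A\mathbf s$, where $\mathbf A\in\mathbb H^{n\times m}$ and the entries of $\mathbf s$ are uncorrelated quaternion variables.

Equivalently, $\mu\le m$ iff $\boldsymbol\Sigma$ is a sum of $m$ positive semidefinite operators, each with range in a line. The set $\mathcal C_m$ of such sums is closed, because the summands are bounded by the sum and the space of lines is compact.

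*Theorem 1 (Source Number):* Let $n\ge2$.

1. Every vector has $\mu\le2n$.
2. Almost every vector has $\mu\ge2n-2$.
3. There is a nonempty open set of $\boldsymbol\Sigma\succ0$ on which $\mu\ge2n-1$.
4. If $n\not\equiv2\pmod4$, there is a nonempty open set of $\boldsymbol\Sigma\succ0$ on which $\mu=2n$.

*Proof:* For $\boldsymbol\Sigma\succ0$, Lemma 1 shows that the variables $z_k=\langle\mathbf w_k,\mathbf x\rangle+i\langle\mathbf w_ki,\mathbf x\rangle$ are uncorrelated. Moreover,

$$\mathbf x=\mathbf H\mathbf U\mathbf U^{\rm T}\mathbf x=\sum_{k=1}^{2n}(\mathbf H\mathbf w_k)z_k.$$

Closedness of $\mathcal C_{2n}$ extends the first claim to singular $\boldsymbol\Sigma$.

A line has $4(n-1)$ parameters, and a symmetric operator on it has ten. Thus $\dim\mathcal C_{2n-3}\le(2n-3)(4n+6)=8n^2-18$, which proves the second claim.

For the last two claims, closedness shows that it is enough to find one example, possibly singular. In any decomposition of the orthogonal projector onto $N$, each summand has range in $N$, and therefore has rank at most one by Lemma 2. Thus $2n-1$ summands are needed. Appendix A gives an example with range $V$ that needs $2n$. ∎

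*Remark 1:* The sources in the upper bound take values in $\mathbb C$. In the worst case of part 4, their two unused real components do not save a single source. For $n\equiv2\pmod4$, we have not determined whether the maximum is $2n-1$ or $2n$.

## IV. Residual Dependence After a Square Transform

### A. Proposed Algorithm

Lemma 1 provides $2n$ filters, and a square transform can use only $n$ of them. Algorithm 1 selects them by balancing the entropy of the outputs against the volume term in (2).

**Algorithm 1: Selection From the Complex SUT**

> **Input:** SOS with $\boldsymbol\Sigma\succ0$.
>
> 1. Whiten $\mathbf x$ and compute $\mathbf w_1,\dots,\mathbf w_{2n}$ from Lemma 1.
> 2. Set $t_k=\exp(-h(\mathbf w_k^{\rm H}\mathbf x)/2)$ and $S=\{1,\dots,2n\}$.
> 3. While $S$ has more than $n$ elements, form $\mathbf M_S=\sum_{k\in S}t_k\mathbf w_k\mathbf w_k^{\rm H}$ and delete an index that minimizes $t_k\mathbf w_k^{\rm H}\mathbf M_S^{-1}\mathbf w_k$.
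>
> **Output:** $\mathbf W=[\mathbf w_k]_{k\in S}$, to be applied to the whitened vector.

*Theorem 2 (Residual Dependence):* For every $\boldsymbol\Sigma\succ0$, Algorithm 1 returns an invertible $\mathbf W$ with

$$J(\mathbf W)\le\tfrac12\mathcal P_{\mathbb C}+n\ln(4\Gamma)\le\tfrac12\mathcal P_{\mathbb Q}+n\ln(4\Gamma),\qquad\Gamma=\frac1n\sum_{l=1}^n\frac{1+\kappa_l^2}{1-\kappa_l^2}.\tag{5}$$

*Proof:* Write $y_k=\mathbf w_k^{\rm H}\mathbf x$ for all $2n$ filters, and let $\mathbf M$ be the initial value of $\mathbf M_S$. As a real operator,

$$\mathbf M=\mathbf X+\mathbf Q_j\mathbf X\mathbf Q_j^{\rm T},\qquad\mathbf X=\mathbf U\operatorname{diag}(t_1,t_1,\dots,t_{2n},t_{2n})\mathbf U^{\rm T}.$$

Minkowski's determinant inequality gives $\det\mathbf M\ge2^{4n}\det\mathbf X$. Since $(\det\mathbf U)^2=1/\det\mathbf H$,

$$|\mathbf M|\ge2^n(\det\mathbf H)^{-1/4}\prod_{k=1}^{2n}t_k^{1/2}.\tag{6}$$

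The scores $\lambda_k=t_k\mathbf w_k^{\rm H}\mathbf M_S^{-1}\mathbf w_k$ add up to $n$, and deleting $k$ multiplies $|\mathbf M_S|$ by $1-\lambda_k$. Thus the final set satisfies

$$|\mathbf M_S|\ge|\mathbf M|\prod_{s=n+1}^{2n}\Big(1-\frac ns\Big)\ge4^{-n}|\mathbf M|>0.$$

For this set, (2) reads $J(\mathbf W)=-2\ln|\mathbf M_S|-h(\mathbf x)$. Together with (6), this yields

$$J(\mathbf W)\le2n\ln2+\mathcal P_{\mathbb C}+\frac12\sum_{k=1}^{2n}h(y_k).\tag{7}$$

We now split the line $\mathbf w_k\mathbb H$ into $\mathbf w_k\mathbb C$ and $\mathbf w_kj\mathbb C$. Fischer's inequality, followed by the arithmetic–geometric mean inequality on the second block, gives

$$h(y_k)\le\tfrac12\ln(1-\rho_k^2)+\ln b_k,$$

where

$$b_k=\langle\mathbf w_kj,\mathbf H(\mathbf w_kj)\rangle=\langle\mathbf w_k,(2\mathbf I-\mathbf H)\mathbf w_k\rangle.$$

By Lemma 1, the terms $\frac12\ln(1-\rho_k^2)$ add up to $-\mathcal P_{\mathbb C}$. Since $\mathbf U\mathbf U^{\rm T}=\mathbf H^{-1}$,

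$$\sum_kb_k=\tfrac12\operatorname{Tr}\big((2\mathbf I-\mathbf H)\mathbf H^{-1}\big)=2n\Gamma.$$

Concavity of the logarithm gives $\sum_kh(y_k)\le-\mathcal P_{\mathbb C}+2n\ln\Gamma$. Substituting this in (7) proves (5). ∎

### B. Nearly Singular Vectors

The term $\Gamma$ is unbounded when some $\kappa_l$ approaches one. In the limit of vanishing noise, the factor one half holds even in this case.

*Theorem 3 (Vanishing Noise):* Let $\boldsymbol\Sigma^\circ$ be singular, with nullity $c$ and nonsingular covariance matrix $\mathbf K_0$. Let $\boldsymbol\Sigma=\boldsymbol\Sigma^\circ+\epsilon\mathbf I$. There is a fixed invertible $\mathbf W$ such that, as $\epsilon\to0$,

$$\mathcal P_{\mathbb Q}=\frac c2\ln\frac1\epsilon+O(1),\qquad J(\mathbf W)\le\frac{c-1}4\ln\frac1\epsilon+O(1).$$

*Proof:* See Appendix B. ∎

### C. Optimality of the Factor One Half

*Theorem 4 (Converse):* Fix $n\ge2$. For the spin example (3), $\Gamma$ stays bounded as $\epsilon\to0$, and

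$$\inf_{\mathbf W}J(\mathbf W)=\frac{n-1}2\ln\frac1\epsilon+O(1).$$

Both $\mathcal P_{\mathbb Q}$ and $\mathcal P_{\mathbb C}$ equal $\frac{2n-1}2\ln\frac1\epsilon+O(1)$.

*Proof:* We have $\kappa_l\le(2n-1)/(2n+1)$, and the only eigenvalue of $\boldsymbol\Sigma_\epsilon$ that tends to zero is $\epsilon$, with multiplicity $2n-1$. This proves the claims on $\Gamma$ and on the two measures.

Normalize the columns of $\mathbf W$, which does not change $J$. Hadamard's inequality gives $|\mathbf W\mathbf W^{\rm H}|\le1$, and Lemma 2 gives

$$h(y_k)\ge\tfrac12\ln\epsilon+\tfrac32\ln\frac2{2n+1}.$$

The lower bound on $J$ now follows from (2), uniformly in $\mathbf W$. Since $\boldsymbol\Sigma_\epsilon$ is a multiple of $\boldsymbol\Sigma_0+\frac\epsilon{1-\epsilon}\mathbf I$, the upper bound is Theorem 3 with $c=2n-1$. ∎

Thus, in this example, a fraction $(n-1)/(2n-1)$ of the improperness remains as dependence after every square transform. This fraction tends to one half.

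*Remark 2:* On the same example, the QUT uses the eigenvectors $\mathbf u_r$ of $\mathbf L_1$. The line $\mathbf u_r\mathbb H$ carries the weights $\pm(2r-1)$, and $\mathbf L_2,\mathbf L_3$ shift weights by $\pm2$. Their compressions to this line therefore vanish for $r\ge2$, so $h(y_r)=O(1)$ for these outputs. Consequently, the QUT leaves $J\ge(n-1)\ln\frac1\epsilon-O(1)$, which is twice the optimum to leading order.

*Remark 3:* Theorems 2 and 3 are informative for strongly improper vectors. We do not determine the best constant in a bound with no additive term.

## V. Extraction of Uncorrelated Components

We finally look for $\mathbf W\in\mathbb H^{n\times p}$ of full column rank such that the entries of $\mathbf W^{\rm H}\mathbf x$ are exactly uncorrelated.

*Theorem 5 (Extraction):* Let $\mathbf K_0\succ0$.

1. A solution exists whenever $n\ge2p-1$.
2. For almost every $\boldsymbol\Sigma$, there is no solution if $n<2p-1$. If $n=2p-1$, almost every $\boldsymbol\Sigma$ has at least $1\cdot3\cdots(2p-1)$ solutions, up to permutations and quaternion scale factors.

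*Proof:* We may assume that $n,p\ge2$. On the space of $p$-tuples of lines $(\ell_1,\dots,\ell_p)$, consider the real rank-four bundles $E_{ab}=\operatorname{Hom}_{\mathbb H}(\ell_b,\ell_a)$, for $a<b$. Restricting $\mathbf K_\alpha$ to $\ell_b$ and projecting onto $\ell_a$ defines a section of

$$E=\bigoplus_{a<b}E_{ab}^{\oplus4}.$$

Its zeros are exactly the solutions. Their lines are automatically independent, because they are orthogonal for $\mathbf K_0\succ0$.

The base is simply connected, and its cohomology ring is $\mathbb Z[x_1,\dots,x_p]/(x_1^n,\dots,x_p^n)$, with each $x_a$ of degree four. When $\ell_b$ is fixed, $E_{ab}$ is the tautological bundle, whose Euler class is a generator [13]. On the diagonal $\ell_a=\ell_b$, it has a nowhere vanishing section. Hence its Euler class is $\pm(x_a-x_b)$, and that of $E$ is $\prod_{a<b}(x_a-x_b)^4$.

For $n=2p-1$, the Euler number is the coefficient of $\prod_ax_a^{2p-2}$. This is the constant term of $\prod_{a\ne b}(1-x_a/x_b)^2$, which equals $(2p)!/2^p$ by Dyson's identity [14]. It is nonzero, so a solution exists. For larger $n$, we discard some entries of $\mathbf x$.

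At an independent tuple of lines, the section depends linearly and surjectively on $\boldsymbol\Sigma$. By parametric transversality, for almost every $\boldsymbol\Sigma$ its zero set is transverse and has dimension

$$4p(n-1)-8p(p-1)=4p(n-2p+1).$$

It is empty if this number is negative. If the number is zero, the set has at least $(2p)!/2^p$ points. Division by $p!$ gives the count. ∎

This proof is not constructive, but giving up one output removes that drawback.

*Theorem 6 (Closed Form):* For almost every $\boldsymbol\Sigma$, a solution with $p=\lceil n/2\rceil-1$ can be computed from eigenvalue decompositions.

*Proof:* For almost every $\boldsymbol\Sigma$, the matrix $\mathbf K_2$ is invertible and

$$\mathbf K_2^{-1}\mathbf K_3\mathbf v_l=\mathbf v_l\lambda_l,\qquad l=1,\dots,n,$$

where the $\mathbf v_l$ form a basis and the $2n$ complex numbers $\lambda_l,\lambda_l^*$ are distinct. Indeed, failure is an algebraic condition, and it does not occur for $\mathbf K_2=j\mathbf I$ and $\mathbf K_3=j\operatorname{diag}(\lambda_l)$ with suitable $\lambda_l$.

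Put $G_{lr}=\mathbf v_l^{\rm H}\mathbf K_2\mathbf v_r$. Since both matrices are skew-Hermitian,

$$\mathbf v_l^{\rm H}\mathbf K_3\mathbf v_r=G_{lr}\lambda_r=\lambda_l^*G_{lr}.$$

Hence $G_{lr}=0$ for $l\ne r$, and $G_{ll}=jg_l$ with $g_l\in\mathbb C\setminus\{0\}$. Define

$$\mathbf u_a=\sum_{l=1}^n\mathbf v_l\,\lambda_l^a\,(g_ld_l)^{-1/2},\qquad d_l=\prod_{r\ne l}(\lambda_l-\lambda_r),$$

for $a=0,\dots,p-1$, with one fixed square root for each $l$. These vectors are independent by the Vandermonde determinant. Moreover,

$$\mathbf u_a^{\rm H}\mathbf K_2\mathbf u_b=j\sum_l\frac{\lambda_l^{a+b}}{d_l},\qquad\mathbf u_a^{\rm H}\mathbf K_3\mathbf u_b=j\sum_l\frac{\lambda_l^{a+b+1}}{d_l}.$$

Both sums vanish by Lagrange interpolation, because $a+b+1\le2p-1\le n-2$. It remains to whiten the $p$ outputs $\mathbf u_a^{\rm H}\mathbf x$ and unitarily diagonalize their only remaining skew-Hermitian matrix, as in the QUT. ∎

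## VI. Conclusion

Although quaternion vectors have no SUT, the loss can be bounded. Twice as many sources always reproduce the SOS, and half as many outputs can be exactly uncorrelated whenever the covariance matrix is nonsingular. Under the hypotheses of Section IV, a square transform leaves at most half of the improperness as dependence, up to the stated additive terms. The worst-case source number for $n\equiv2\pmod4$ and the best dependence bound without an additive term remain open.

## Appendix A: Proof of Part 4 of Theorem 1

We work with symmetric operators on $V$. For $0\le p\le2n-1$, let $\mathcal T_p$ be the set of sums

$$\mathbf S_1+\dots+\mathbf S_p+\mathbf B,\tag{8}$$

where all terms are positive semidefinite, each $\mathbf S_k$ has range in some plane $P_{\nu_k}$, and $\operatorname{rank}\mathbf B\le2n-1-p$. These sets are closed. By Lemma 2, every $\boldsymbol\Sigma$ with range $V$ and $\mu\le2n-1$ belongs to one of them.

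Each $\mathbf S_k$ has five parameters. The rank condition on $\mathbf B$ has codimension $(p+2)(p+3)/2$, which exceeds $5p$ for $p\ge4$. Thus $\mathcal T_p$ has measure zero for $p\ge4$. It suffices to prove that the identity $\mathbf I_V$ lies outside $\mathcal T_0\cup\dots\cup\mathcal T_3$, since almost every operator near $\mathbf I_V$ then needs $2n$ sources.

Let us first compute the angles between the planes. Identify $V$ with the real harmonic polynomials of degree $n$ in $\mathbf r\in\mathbb R^3$. Then $P_\nu$ consists of the polynomials

$$f_\nu(a)=\Re\big(a(\boldsymbol\xi\cdot\mathbf r)^n\big),\qquad a\in\mathbb C,$$

where the real and imaginary parts of $\boldsymbol\xi$ form an orthonormal basis of $\nu^\perp$.

The invariant inner product is unique up to scale. Its complex bilinear extension pairs $(\boldsymbol\xi\cdot\mathbf r)^n$ and $(\boldsymbol\xi'\cdot\mathbf r)^n$ to $(\boldsymbol\xi\cdot\boldsymbol\xi')^n$. Therefore,

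$$\langle f_\nu(a),f_{\nu'}(b)\rangle=\tfrac12\Re\big(ab(\boldsymbol\xi\cdot\boldsymbol\xi')^n+ab^*(\boldsymbol\xi\cdot\boldsymbol\xi'^*)^n\big).\tag{9}$$

If $\theta$ is the angle between $\nu$ and $\nu'$, the two coefficients have moduli $(1\pm\cos\theta)^n$. Hence the real bilinear form (9) is never zero, and it has rank one iff $\nu\perp\nu'$.

Now suppose that $\mathbf I_V$ has the form (8) with $p\le3$. Moving terms of rank at most one into $\mathbf B$, and reducing $p$ accordingly, we may assume that $\mathbf S_k=\mathbf F_k\mathbf F_k^{\rm T}$ with $\mathbf F_k:\mathbb R^2\to P_{\nu_k}$ invertible. Put $\mathbf F=[\mathbf F_1,\dots,\mathbf F_p]$.

The operator $\mathbf I_V-\mathbf F\mathbf F^{\rm T}=\mathbf B$ is positive semidefinite with nullity at least $p+2$. The same is then true of $\mathbf I_{2p}-\mathbf F^{\rm T}\mathbf F$, whose rank is thus at most $p-2$. This is impossible for $p\le1$. For $p=2$ it makes the two planes orthogonal, contrary to (9).

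For $p=3$, the matrix $\mathbf I_6-\mathbf F^{\rm T}\mathbf F$ is positive semidefinite of rank at most one. Hence there are linear functionals $\phi_k$ on $P_{\nu_k}$ such that

$$\langle f,g\rangle=-\phi_k(f)\phi_l(g),\qquad f\in P_{\nu_k},\ g\in P_{\nu_l},\ k\ne l.\tag{10}$$

By (9), the three axes are mutually orthogonal. Take them as coordinate axes, with

$$\boldsymbol\xi_1=(0,1,i),\qquad\boldsymbol\xi_2=(i,0,1),\qquad\boldsymbol\xi_3=(1,i,0).$$

With cyclic indices, $\boldsymbol\xi_k\cdot\boldsymbol\xi_{k+1}=\boldsymbol\xi_k\cdot\boldsymbol\xi_{k+1}^*=i$, so (9) becomes

$$\langle f_{\nu_k}(a),f_{\nu_{k+1}}(b)\rangle=\Re(i^na)\,\Re(b).$$

Comparison with (10) shows that $\phi_k$ is a nonzero multiple of both $\Re(i^na)$ and $\Re(a)$. Thus $n$ is even, and $\phi_k=c_k\Re(a)$ with $c_kc_{k+1}=-(-1)^{n/2}$.

Multiplying the three equations gives $(c_1c_2c_3)^2=-(-1)^{n/2}$. This forces $n\equiv2\pmod4$, which was excluded. ∎

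## Appendix B: Proof of Theorem 3

We start with an auxiliary fact: a real subspace $Y\subset\mathbb H^d$ with $\dim Y\ge2d\ge2$ meets some line in dimension at least two.

To see this, let the columns of $\mathbf B\in\mathbb H^{d\times2d}$ be real-independent vectors of $Y$. For $q=q_1+jq_2$ with $q_1,q_2\in\mathbb C$, the map $\mathbf z\mapsto\mathbf Bq\mathbf z$ from $\mathbb C^{2d}$ to $\mathbb H^d$ is complex linear, with scalars acting on the right. Its complex determinant is a homogeneous polynomial of degree $2d$ in $(q_1,q_2)$, so it vanishes at some $q\ne0$.

A nonzero null vector $\mathbf z=\mathbf a+\mathbf bi$, with $\mathbf a,\mathbf b$ real, gives $\mathbf B\mathbf a+\mathbf B\mathbf b\,\nu=\mathbf 0$ for $\nu=qiq^{-1}$. Thus $\mathbf u=\mathbf B\mathbf b$ is nonzero, and $\mathbf u,\mathbf u\nu\in Y$, as claimed.

Now let $Z=\ker\boldsymbol\Sigma^\circ$. Since $\mathbf K_0\succ0$, the space $Z$ contains no line. For a fixed invertible $\mathbf W$, we have

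$$h(\mathbf x)=-\frac c2\ln\frac1\epsilon+O(1),\qquad h(y_k)=-\frac{m_k}2\ln\frac1\epsilon+O(1),$$

where $m_k=\dim(Z\cap\mathbf w_k\mathbb H)$. This proves the formula for $\mathcal P_{\mathbb Q}$. By (2), it remains to find a basis with $\sum_km_k\ge(c+1)/2$.

Let $r$ be the quaternion dimension of the quaternion span of $Z$. Let $F$, of quaternion dimension $p$, be the span of all the lines that meet $Z$ in dimension at least two. Choose $p$ independent lines of this kind, add $r-p$ vectors of $Z$ to obtain a basis of its quaternion span, and complete this to a basis of $\mathbb H^n$. Then

$$\sum_km_k\ge2p+(r-p)=r+p.$$

If $p=r$, then $c\le4r-1$, because $Z$ contains no line. If $p<r$, take a quaternion complement $F'$ of $F$ in the span of $Z$. No line of $F'$ meets $Z$ in dimension two or more, so the auxiliary fact gives

$$c-4p\le\dim(Z\cap F')\le2(r-p)-1.$$

In both cases $c\le2(r+p)-1$, which completes the proof. ∎
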